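# Lower Bounds for the Convergence Rate of the Majorization Method for Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** De Leeuw (1988) related the speed of the majorization algorithm for multidimensional scaling to an eigenvalue $\kappa$, the level of an isolated local minimum, and reported from experience that $\kappa$ is often close to one. We determine how small it can be. For isolated minima of full rank in $p\ge2$ dimensions, with arbitrary weights and dissimilarities, the possible levels are exactly the numbers $p/(p+2)\le\kappa<1$. If weights and dissimilarities are positive, the level is the actual rate for almost every start that leads to such a minimum, although not for every start. For unit weights there are two further bounds. A perfect fit of $n$ distinct points has $1-\kappa\le 1/(2p-2)+O(p^2/n)$. And if a fixed fraction of the objects have nearly the same dissimilarity profile, without being similar to each other, then the level of every local minimum is near one. In particular $1-\kappa\le C/\log n$ for equal dissimilarities, and with high probability for bounded, independent, identically distributed ones with positive mean.

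**Keywords:** Multidimensional scaling; Convergence rate; Guttman transform; Stiffness matrix; Spherical designs.

## 1. Introduction

The majorization algorithm of Guttman (1968) and de Leeuw (1977), now known as SMACOF, is the standard method for least squares multidimensional scaling. The main theorem of de Leeuw (1988, Theorem 3) states that near an isolated local minimum the ratio of successive step lengths tends to a number $\kappa<1$, the level of the minimum. The theorem gives no information on the size of $\kappa$. The practical message of that paper, that $\kappa$ tends to be near one, rests on numerical experience.

Later work has made the qualitative theory more secure. De Leeuw (2024) returned to the proof of the theorem, and studied the root convergence factor after rotation to principal axes. Convergence of the whole sequence for algorithms of this type can be obtained from the Łojasiewicz inequality (Le Thi, Huynh and Pham Dinh 2018). Neither approach says which rates are possible.

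The only bounds on the level that we know come from rigidity theory, and they apply to perfect fits. With unit weights, $n(1-\kappa)$ is then the spectral gap of the stiffness matrix of a complete framework. Its largest possible value is $n/2$ in the plane (Zhu 2013; Jordán and Tanigawa 2022). For $p\ge3$ and $n\ge2p$ it is at most $2n/(3p-3)+1/3$ (Lew, Nevo, Peled and Raz 2023a).

In this paper we strengthen de Leeuw's theorem by locating its rate. For minima of full rank we show that $\kappa\ge p/(p+2)$, whatever the weights, the dissimilarities and the quality of the fit, and that every value in $[p/(p+2),1)$ occurs (Theorems 1 and 2). On the way we correct the original statement, which fails for some starts. For perfect fits with unit weights we lower the leading constant of Lew et al. from $2/3$ to $1/2$ (Theorem 3). Finally we prove that, for unit weights and a class of data that includes pure noise and high-dimensional Gaussian samples, the levels of all local minima tend to one as the problem grows (Theorem 4). This last result holds in every dimension $p\ge2$, and so it also covers the plane, where the universal bound is only $1/2$.

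## 2. Notation and Terminology

There are $n$ objects and $p$ dimensions, with $n>p\ge2$. The weights $w_{ij}$ and dissimilarities $\delta_{ij}$ are symmetric and non-negative, and vanish for $i=j$. The graph of positive weights is connected. A *configuration* is a column-centered $n\times p$ matrix $X$, with rows $x_i$ and Euclidean distances $d_{ij}$. The loss function is
$$\sigma(X)=\sum_{i<j}w_{ij}(\delta_{ij}-d_{ij}(X))^2 .$$
Let $A_{ij}=(e_i-e_j)(e_i-e_j)'$, with $e_i$ the unit vectors, and put
$$V=\sum_{i<j}w_{ij}A_{ij},\qquad B(X)=\sum_{i<j}b_{ij}A_{ij},\qquad b_{ij}=w_{ij}\delta_{ij}/d_{ij},$$
where $b_{ij}=0$ if $d_{ij}=0$. Configurations have the inner product $\langle X,Y\rangle=\operatorname{tr}X'VY$, with norm $\|X\|$. Single bars denote ordinary Euclidean length.

The *Guttman transform* is $\Gamma(X)=V^+B(X)X$. The algorithm is $X_{k+1}=\Gamma(X_k)$, and its step lengths are $\varepsilon_k=\|X_{k+1}-X_k\|$. We have $\Gamma(cX)=\Gamma(X)$ for $c>0$, and $\Gamma(XQ)=\Gamma(X)Q$ for orthogonal $Q$. The set of all such $XQ$ is the *orbit* of $X$.

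A configuration is *usable* if $d_{ij}>0$ whenever $w_{ij}\delta_{ij}>0$, and *stationary* if $B(X)X=VX$. Local minima of $\sigma$ are usable (de Leeuw 1984), and hence stationary. At a usable $X$ the transform is analytic, and we write $\Gamma_X$ for its derivative.

Let $N=p(p-1)/2$. The *level* $\kappa(X)$ of a usable stationary point is the $(N+1)$st largest eigenvalue of $\Gamma_X$. An *isolated local minimum* is a usable stationary point of rank $p$ with $\kappa(X)<1$. This is de Leeuw's definition, with full rank made an explicit requirement. Rescaling the dissimilarities rescales the stationary points and leaves their levels unchanged, so we impose no normalization.

## 3. Derivatives of the Guttman Transform

Let $u_{ij}=(x_i-x_j)/d_{ij}$. At a usable $X$ the operator $\Gamma_X$ is self-adjoint and positive semidefinite, and
$$\langle Y,\Gamma_XY\rangle=\operatorname{tr}Y'B(X)Y-q(Y),\qquad q(Y)=\sum_{i<j}b_{ij}\{u_{ij}'(y_i-y_j)\}^2. \tag{1}$$
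We collect three known facts. The first, like (1), is in de Leeuw (1988, Section 5).

*Result 1.* We have $\Gamma_XX=0$. If $X$ is stationary, then $\Gamma_X(XS)=XS$ for every anti-symmetric $S$. We call these $XS$ the *rotations*; for $X$ of rank $p$ they form a space of dimension $N$. At a local minimum no eigenvalue exceeds one.

*Result 2.* Suppose $w_{ij}\delta_{ij}>0$ for all $i\ne j$, and the points of $X$ are distinct and not collinear. Then $X$ spans the null space of $\Gamma_X$.

Indeed, by (1) a null vector has $y_i-y_j$ parallel to $x_i-x_j$ for all pairs. After subtracting a multiple of $X$ and a translation, $Y$ vanishes on a non-collinear triple. Any other $y_l$ is then parallel to two independent vectors, and must vanish too.

*Result 3.* Suppose $w_{ij}\delta_{ij}>0$ for all $i\ne j$. Let $X$ be usable, stationary and of rank $p$, with $V-B(X)$ positive semidefinite. Then $X$ is an isolated local minimum, and also a global minimum.

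For the first claim, (1) gives $\|Y\|^2-\langle Y,\Gamma_XY\rangle\ge q(Y)$. If $q(Y)=0$, double centering gives $XY'+YX'=0$, so $Y$ is a rotation. For the second claim,
$$2\sum_{i<j} w_{ij}\delta_{ij}d_{ij}(Y)=2\sum_{i<j} b_{ij}d_{ij}(X)d_{ij}(Y)\le\operatorname{tr}X'B(X)X+\operatorname{tr}Y'B(X)Y\le\|X\|^2+\|Y\|^2,$$
with equality at $Y=X$.

Our first bound comes from testing $\Gamma_X$ on the linear deformations of $X$. On these, stationarity cancels all effects of lack of fit.

**Lemma 1:** *If $X$ is usable, stationary and of rank $p$, then $\kappa(X)\ge p/(p+2)$.*

*Proof:* Rotate $X$ so that $X'VX=\operatorname{diag}(s_1,\dots,s_p)$, and put $c_{ij}=b_{ij}d_{ij}^2$. By stationarity,
$$\sum_{i<j}c_{ij}u_{ij}u_{ij}'=X'B(X)X=\operatorname{diag}(s_1,\dots,s_p). \tag{2}$$
Let $\mathcal A$ be the space of all $XA$, with $A$ of order $p$. For $Y=XA$, stationarity also gives $\operatorname{tr}Y'B(X)Y=\|Y\|^2$, so that
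$$\langle Y,\Gamma_XY\rangle=\|Y\|^2-\sum_{i<j}c_{ij}(u_{ij}'Au_{ij})^2 .$$
The $p^2$ matrices $Xe_ae_b'/\sqrt{s_a}$ are an orthonormal basis of $\mathcal A$. By (2), the trace of this quadratic form on $\mathcal A$ is
$$p^2-\sum_a\frac1{s_a}\sum_{i<j}c_{ij}\,u_{ij,a}^2\sum_bu_{ij,b}^2=p^2-p=2N .$$
The rotations contribute $N$ to the trace, and $X$ contributes zero. Their orthogonal complement in $\mathcal A$ has dimension $(p-1)(p+2)/2$ and carries the remaining trace $N$. It therefore contains a $Y$ with Rayleigh quotient at least $p/(p+2)$. The same bound holds throughout the $(N+1)$-dimensional span of $Y$ and the rotations, and the minimax principle gives the lemma. Q.E.D.

Trace arguments for stiffness matrices are used by Jordán and Tanigawa (2022) and by Lew et al. (2023a). The ratio $2/(p+2)$ is also familiar from Cauchy's theory of elastic solids with central forces, where it compares the stiffness in shear with the stiffness in dilation.

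## 4. Two Small Examples

Take four objects, with all weights and dissimilarities equal to one, and $p=2$. The square is an isolated local minimum with level $2-\sqrt2=.5858$ (de Leeuw 1988, Section 6).

Now start from a nearby rectangle $(\pm a,\pm b)$, with $\tan\phi=b/a\ne1$. Its Guttman transform is the rectangle with $a=(1+\cos\phi)/4$ and $b=(1+\sin\phi)/4$. The induced map on $\phi$ has derivative $\sqrt2-1$ at $\pi/4$, and it sends no other angle in $(0,\pi/2)$ to $\pi/4$. Thus $\varepsilon_{k+1}/\varepsilon_k\to\sqrt2-1=.4142$, which is not the level. Theorem 3 of de Leeuw (1988) consequently needs a restriction on the start. The average of the two numbers is $1/2$, in agreement with the trace in Lemma 1.

The second example shows why we ask for full rank. Take three objects, unit weights, $\delta_{13}=1$ and $\delta_{12}=\delta_{23}=\tau<1/2$. Three points on a line in the plane, with spacing $(1+\tau)/3$, are stationary. The eigenvalues of $\Gamma_X$ are $1$, $3\tau/(1+\tau)$, $0$ and $0$. Thus a minimum of deficient rank can have an arbitrarily small level.

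## 5. Rate of Convergence

We now give the corrected theorem, together with the bound on its rate. Apart from Lemma 1 the tools are classical: the Poincaré–Perron argument for asymptotically linear recursions, and the cone argument behind the stable manifold theorem. Discarding null sets of starts in this way is familiar from Lee, Simchowitz, Jordan and Recht (2016). Bégout, Bolte, Mariotti and Silva (2026) show in a similar spirit that generic gradient descent sequences align with the slowest direction.

**Theorem 1:** *Suppose $X_k$ has an accumulation point $X_*$ which is an isolated local minimum (of rank $p$), with level $\kappa$. Then $X_k$ converges to a point in the orbit of $X_*$. Either the sequence is eventually constant, or $\varepsilon_{k+1}/\varepsilon_k$ converges to an eigenvalue of $\Gamma_{X_*}$ not exceeding $\kappa$. Moreover*
$$\lim_{k\to\infty}\varepsilon_{k+1}/\varepsilon_k=\kappa\ge\frac p{p+2} \tag{3}$$

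*(a) for almost every start in some neighborhood of $X_*$, and*

*(b) if $w_{ij}\delta_{ij}>0$ for all $i\ne j$, for almost every start whose sequence accumulates at an isolated local minimum.*

*Proof:* Let $\mathcal O$ be the orbit of $X_*$, and fix $\kappa'\in(\kappa,1)$. If $\bar X$ is the point of $\mathcal O$ nearest to $X$, then $X-\bar X$ is orthogonal to the rotations of $\bar X$. Taylor's formula gives $\|\Gamma(X)-\bar X\|\le\kappa'\|X-\bar X\|$ for $X$ close to $\mathcal O$. Once $X_k$ is close enough, its distance to $\mathcal O$ decreases geometrically, and $\varepsilon_k$ is at most twice that distance. Thus $X_k\to X_\infty\in\mathcal O$, with
$$\|X_k-X_\infty\|\le 2\operatorname{dist}(X_k,\mathcal O)/(1-\kappa'). \tag{4}$$

The steps $Z_k=X_{k+1}-X_k$ satisfy $Z_{k+1}=(\Gamma_{X_\infty}+o(1))Z_k$. Suppose none of them is zero. Split the spectrum between consecutive eigenvalues $\lambda_-<\lambda_+$, and let $a_k$ and $b_k$ be the norms of the upper and lower components of $Z_k$. Then
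$$a_{k+1}\ge\lambda_+a_k-o(a_k+b_k),\qquad b_{k+1}\le\lambda_-b_k+o(a_k+b_k).$$
Fix a small $\eta>0$. For large $k$, the ratio $a_k/b_k$ grows by a fixed factor in each step that starts in $[\eta,1/\eta]$, and once above $1/\eta$ it stays there. Hence the ratio tends to zero or to infinity. This holds at every gap, so $Z_k/\varepsilon_k$ approaches a single eigenspace, and $\varepsilon_{k+1}/\varepsilon_k$ tends to its eigenvalue. Geometric decay excludes the eigenvalue one.

By Lemma 1, $\kappa\ge p/(p+2)$. Let $\kappa_2$ be the largest eigenvalue below $\kappa$, which exists because zero is an eigenvalue. Choose $\theta$ and $\gamma>0$ with $\kappa_2+2\gamma<\theta<\kappa-2\gamma$. Call a start *exceptional* if its sequence converges to a point of $\mathcal O$ but (3) fails. In that case $\|X_k-X_\infty\|=O(\theta^k)$.

Let $U$ be an open ball of usable configurations around $X_*$, on which $\|\Gamma_X-\Gamma_{X_*}\|\le\gamma$. Let $W$ be the set of starts whose sequences lie entirely in $U$ and satisfy $\|X_k-X_*\|=O(\theta^k)$. Let $F$ be the sum of the eigenspaces of $\Gamma_{X_*}$ with eigenvalues at most $\kappa_2$.

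Consider the difference of two distinct points of $W$. Suppose its component in $F^\perp$ is at least as long as its component in $F$. This property is then preserved by each iteration, and the component in $F^\perp$ is multiplied in length by at least $\kappa-2\gamma>\theta$. That contradicts the definition of $W$. Thus $W$ is a Lipschitz graph over a subset of $F$. The union $\tilde W$ of the orbits of its points has Hausdorff dimension at most $\dim F+N<(n-1)p$, so it is a null set. By (4), every exceptional start sufficiently close to $X_*$ is in $\tilde W$. This proves (a).

For (b), let $\mathcal C$ be the set of positive multiples of points of $\tilde W$. If $X\in W$, then $cX\in W$ for $c$ near one. Rational multiples therefore suffice to generate $\mathcal C$, and $\mathcal C$ is null. Put $\tilde\Gamma(X)=\|X\|\Gamma(X)$. Its iterates are positive multiples of those of $\Gamma$, so each exceptional start is mapped into $\mathcal C$ by some power of $\tilde\Gamma$.

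If the points of $X$ are distinct and not collinear, the derivative of $\tilde\Gamma$ is
$$Y\mapsto\|X\|\Gamma_XY+\langle X,Y\rangle\Gamma(X)/\|X\| .$$
Suppose this vanishes. Take the inner product with $X$, and use $\Gamma_XX=0$ and $\langle X,\Gamma(X)\rangle>0$, to find $\langle X,Y\rangle=0$. Then $\Gamma_XY=0$, and $Y=0$ by Result 2. So $\tilde\Gamma$ is a local diffeomorphism outside a closed null set, and inverse images of null sets are null. Thus the exceptional starts for $\mathcal O$ form a null set.

Finally, the first paragraph of the proof shows that $\mathcal O$ has a neighborhood without other stationary points. There are consequently only countably many orbits to consider. Q.E.D.

## 6. The Range of the Level

The bound in (3) cannot be improved, and it is the only restriction on the level.

**Theorem 2:** *For each $p\ge2$, the set of levels of isolated local minima (of rank $p$), over all $n$, all weights and all dissimilarities, is the interval $[p/(p+2),1)$. Every value in it is attained at a global minimum of a problem with positive weights and dissimilarities.*

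*Proof:* We first attain the left endpoint. For $p=2$ take the perfect fit of an equilateral triangle, with unit weights. Here $\mathcal A$ is the whole space, and for symmetric $A$ of trace zero we have $q(XA)=\|XA\|^2/2$. The level is $1/2$.

Now let $p\ge3$. We place the points on the unit sphere, and let $b_{ij}$ and $w_{ij}$ be polynomials in $t_{ij}=x_i'x_j$. We use standard facts on spherical harmonics (Müller 1966). Write $\mathrm E$ for expectation with respect to the inner product $t$ of a fixed and a uniformly distributed unit vector. Let $P_\ell$ be the Gegenbauer polynomials for dimension $p$, with $P_\ell(1)=1$. Put
$$\Lambda_\ell=P_\ell'(1)=\frac{\ell(\ell+p-2)}{p-1},\qquad f_\ell=\mathrm E\,f(t)(1-P_\ell(t))\quad\text{for a polynomial } f .$$

*Step 1. The polynomial for $B$.* Let $\varphi(t)=(1-t)\psi(t)$, with $\psi$ a polynomial that is positive on $[-1,1]$. Let $\nu$ be the distribution of $v=(1-t)/2$ when the law of $t$ is reweighted by $\varphi(t)(1-t)/\varphi_1$. By the choice of $\psi$ we can concentrate $\nu$ near any point of $(0,1)$. Mixing two such choices, we can give $\nu$ mean exactly $3/(p+2)$ and arbitrarily small variance.

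We have $P_\ell'=\Lambda_\ell R_{\ell-1}$, where $R_k$ is the normalized Gegenbauer polynomial for dimension $p+2$. Thus $\varphi_\ell/(\Lambda_\ell\varphi_1)$ is the $\nu$-mean of the average of $R_{\ell-1}$ over $[t,1]$. For $\ell=2$ this average is $1-v$, with mean $(p-1)/(p+2)$.

For $k\ge2$ we use Laplace's formula. It expresses $R_k(s)$ as the mean of $(s+\mathrm i\,\xi\sqrt{1-s^2})^k$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{p+1}$. This gives
$$|R_k(s)|\le1-\frac p{p+1}(1-s^2).$$
The average of $1-s^2$ over $[t,1]$ is $2v-4v^2/3$. Hence, for all $\ell\ge3$,
$$\frac{\varphi_\ell}{\Lambda_\ell\varphi_1}\le1-\frac{6p^2}{(p+1)(p+2)^2}+\frac43\operatorname{Var}\nu .$$
Since $3p^2>(p+1)(p+2)$ for $p\ge3$, we can fix $\psi$ and a positive number $\theta<p/(p+2)$ such that
$$\varphi_\ell\le\theta\Lambda_\ell\varphi_1\qquad(\ell\ge2). \tag{5}$$
We also have $\varphi_\ell\le2\,\mathrm E\varphi$ for all $\ell$.

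*Step 2. The polynomial for $V$.* Choose $\ell_0\ge2$ with $\theta\Lambda_{\ell_0}\varphi_1\ge2\,\mathrm E\varphi$. Let $\omega(t)$ be the positive multiple of $(1+t)^M+c$ for which $\omega_1=\varphi_1$, where $M$ is a positive integer and $c>0$. Rodrigues' formula gives
$$\frac{\mathrm E(1+t)^MP_\ell(t)}{\mathrm E(1+t)^M}=\prod_{j=0}^{\ell-1}\frac{M-j}{M+p-1+j}.$$
This product is non-increasing in $\ell$, and for fixed $\ell$ it equals $1-(p-1)\Lambda_\ell/M+O(M^{-2})$. Thus $\omega_\ell$ is non-decreasing in $\ell$. By taking $M$ large, and then $c$ small, we obtain
$$\omega_\ell\ge\frac{p+2}p\,\theta\Lambda_\ell\,\omega_1\qquad(2\le\ell\le\ell_0).$$
Using (5) for $\ell\le\ell_0$, and $\varphi_\ell\le2\,\mathrm E\varphi$ for $\ell>\ell_0$, we find
$$\varphi_\ell\le\frac p{p+2}\,\omega_\ell\qquad(\ell\ge2). \tag{6}$$

*Step 3. The points.* Let $m$ bound the degrees of $\varphi$ and $\omega$. Take distinct unit vectors $x_1,\dots,x_n$ that form a spherical design of strength $2m+2$. This means that every polynomial of at most that degree has the same mean over the points as over the sphere. Designs exist for every strength and dimension (Seymour and Zaslavsky 1984). The matrix $X$ is centered and has rank $p$. For $i\ne j$ define
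$$w_{ij}=\omega(t_{ij})/n,\qquad \delta_{ij}=d_{ij}\,\varphi(t_{ij})/\omega(t_{ij}),$$
so that $b_{ij}=\varphi(t_{ij})/n$. All these numbers are positive.

The spherical harmonics of degrees $0,\dots,m$, restricted to the points, form mutually orthogonal subspaces of $\mathbb R^n$. By the Funk–Hecke formula, $B(X)$ and $V$ act on the subspace of degree $\ell$ as multiplication by $\varphi_\ell$ and $\omega_\ell$. On the orthogonal complement of all these subspaces they act as multiplication by $\mathrm E\varphi=\varphi_{m+1}$ and $\mathrm E\omega=\omega_{m+1}$.

The subspace of degree one is the column space of $X$, so $X$ is stationary. By (6), $V-B(X)$ is positive semidefinite, and Result 3 applies. By (1) and (6),
$$\langle Y,\Gamma_XY\rangle\le\frac p{p+2}\|Y\|^2\qquad\text{for all } Y\perp\mathcal A. \tag{7}$$

*Step 4. The linear deformations.* Let $A$ be symmetric with trace zero. By (1), row $i$ of $V(XA-\Gamma_X(XA))$ is
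$$\frac1n\sum_{j\ne i}\varphi(t_{ij})(u_{ij}'Au_{ij})(x_i-x_j). \tag{8}$$
Because $d_{ij}^2=2(1-t_{ij})$ and $1-t$ divides $\varphi$, the summand is a polynomial in $x_j$ of degree at most $m+2$, which vanishes at $x_i$. We may therefore replace the mean over the points by the mean over the sphere.

Write $x=x_i$ and $a=x'Ax$. Given $t$, the difference $x_i-x_j$ is $2\sqrt v\,u$, with $u=\sqrt v\,x+\sqrt{1-v}\,e$, and $e$ is a uniform unit vector orthogonal to $x$. The mean of $e'Ae$ is $-a/(p-1)$, and the mean of $(x'Ae)e$ is $(Ax-ax)/(p-1)$. Averaging first over $e$ and then over $t$, we see that (8) equals
$$\varphi_1\int\left\{\Big(v-\frac{3(1-v)}{p-1}\Big)ax+\frac{2(1-v)}{p-1}Ax\right\}d\nu=\frac{2\varphi_1}{p+2}Ax .$$
The last equality holds because $\nu$ has mean $3/(p+2)$. Since $VXA=\varphi_1XA$, it follows that $XA$ is an eigenvector with eigenvalue $p/(p+2)$. Thus $\mathcal A$ is invariant under $\Gamma_X$, with eigenvalues $1$, $p/(p+2)$ and $0$. Together with (7), this shows that $\kappa(X)=p/(p+2)$.

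*Step 5. The other values.* Start from the example just constructed, or from the triangle if $p=2$. Keep $X$ and the $b_{ij}$ fixed, move the weights linearly to $w_{ij}=b_{ij}$, and set $\delta_{ij}=d_{ij}b_{ij}/w_{ij}$ along the way. Result 3 applies throughout, and we end at a perfect fit.

Next rotate $X$ so that its points remain distinct when the last coordinate is deleted. Shrink that coordinate to zero, keeping the weights fixed and $\delta_{ij}=d_{ij}$. Result 3 applies up to the limit. In the limit, the eigenvalue one has multiplicity at least $(n-1)+(p-1)(p-2)/2>N$. These eigenvectors are the displacements in the last column and the rotations of the other columns. The level varies continuously along the whole path, from $p/(p+2)$ to one. Lemma 1 excludes smaller values. Q.E.D.

## 7. Data with a Perfect Fit

The extremal problems of Section 6 have unequal weights and positive loss when $p\ge3$. With unit weights and a perfect fit, convergence is slower in higher dimensions than Lemma 1 suggests.

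**Theorem 3:** *Suppose all weights are one, the points of $X$ are distinct, and $\delta_{ij}=d_{ij}(X)$. Then*
$$1-\kappa(X)\le\frac1{2(p-1)}+\frac{3p(p+1)}{4n}.$$

*Proof:* Let $D=p(p+1)/2$. We may assume $n\ge D+2$, since otherwise the right-hand side exceeds one. Let $L$ be the matrix of the form $q$ on all $n\times p$ matrices, centered or not. This is the stiffness matrix. By (1), $\Gamma_X=I-L/n$ on configurations. As $L$ vanishes on the $p$ translations, $n(1-\kappa)$ is its $(D+1)$st smallest eigenvalue.

Consider any $n'\ge2$ of the points. Put the origin at their centroid, and choose the scale so that a point $x_i$ farthest from it has length one. For each other $x_j$ among them, with $t_j=x_i'x_j$,
$$(x_i'u_{ij})^2=\frac{(1-t_j)^2}{1-2t_j+|x_j|^2}\ge\frac{1-t_j}2 .$$
The right-hand sides add up to $n'/2$. The matrix $M_i=\sum_{j\ne i}u_{ij}u_{ij}'$, with the sum over all objects, has trace $n-1$. Its trace on the orthogonal complement of $x_i$ is therefore at most $n-1-n'/2$. So there is a unit vector $v_i$ with
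$$v_i'M_iv_i\le\frac{n-1-n'/2}{p-1}.$$

Apply this to all the points, remove the point found, and repeat until $D+1$ points have been selected. We always have $n'\ge n-D$. The $D+1$ matrices $e_iv_i'$ are orthonormal in the ordinary inner product. The compression of $L$ to their span has diagonal elements at most $(n+D)/(2p-2)$, and off-diagonal elements of modulus at most one. By Gershgorin's theorem and the minimax principle,
$$n(1-\kappa)\le\frac{n+D}{2(p-1)}+D\le\frac n{2(p-1)}+\frac{3D}2 .$$
Q.E.D.

For fixed $p\ge3$ and large $n$ this improves the bound of Lew et al. (2023a). Lew et al. (2023b) show that the supremum of $n(1-\kappa)$ over perfect fits is at least $\lfloor n/p\rfloor/2$. Thus, as $n\to\infty$, the best possible value of $1-\kappa$ is confined between $1/(2p)$ and $1/(2p-2)$, and the constant $1/2$ is correct for large $p$. They conjecture that their lower bound is essentially tight. We do not prove this.

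## 8. Data with Exchangeable Objects

The previous bounds approach one only with the dimension. We now identify data for which the level approaches one with the number of objects, even in the plane.

Suppose many objects have about the same dissimilarities to all others, but are not similar to each other. They then feel nearly the same forces, and they cannot all lie together. We show that these two facts are incompatible with a level far from one. The extreme case of equal dissimilarities has been studied, for other purposes, by de Leeuw and Stoop (1984) and by Buja, Logan, Reeds and Shepp (1994). Our use of a trace to limit the concentration of points is related to the work of Balagué, Carrillo, Laurent and Raoul (2013) on interaction energies.

**Theorem 4:** *Let $p\ge2$ and $\alpha,\beta\in(0,1]$. There is a constant $C=C(p,\alpha,\beta)$ with the following property. Suppose all weights are one. Let $J$ be a set of at least $\alpha n$ objects, and let $r_1,\dots,r_n\in[0,1]$, with $r_l\ge\beta$ for $l\in J$. Suppose the $|J|\times n$ matrix $\Theta$ with elements $\delta_{il}-r_l$, for $i\in J$, has spectral norm at most $\zeta n$, where $0<\zeta<1$. Then every local minimum $X$ of $\sigma$ satisfies*
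$$1-\kappa(X)\le\frac C{\log(1/\zeta)} .$$

*Proof:* The letter $C$ denotes constants that depend only on $p,\alpha,\beta$. Put $g=1-\kappa(X)\le1$. We may assume that $\zeta$ is as small as we need, and that $g\ge1/\log(1/\zeta)$. The elements $\Theta_{ii}=-r_i$ show that $\zeta n\ge\beta$. Put $h=\zeta^{1/(3p+4)}$, so that $\sqrt h/g$ is also as small as we need.

For $z\ne0$ let $u(z)=z/|z|$, with derivative $K(z)=(I-u(z)u(z)')/|z|$. Terms with $\delta_{il}=0$ are omitted from the sums below. Stationarity says that
$$x_i=\frac1n\sum_l\delta_{il}\,u(x_i-x_l). \tag{9}$$
Extend $\Gamma_X$ by zero on the translations. It becomes a symmetric matrix of order $np$, with diagonal blocks
$$H_i=\frac1n\sum_l\delta_{il}K(x_i-x_l).$$
Its eigenvalues are at most one. Hence $\Gamma_X\le\kappa I+\Pi$, where $\Pi$ is the orthogonal projector on $N$ leading eigenvectors. In particular $H_i\le\kappa I+\Pi_{ii}$, with $\sum_i\operatorname{tr}\Pi_{ii}=N$.

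*Step 1. Most objects of $J$ feel the same field.* Let $\mu$ be the measure that gives mass $r_l/n$ to each $x_l$. Define
$$f_1(z)=\frac z{\max(|z|,h)},\qquad f_2(z)=K(z)\min\Big(1,\frac{|z|^2}{h^2}\Big),\qquad f_3(z)=\frac1{\max(|z|,h)},$$
with $f_2(0)=0$. All elements of these functions are bounded by $1/h$, and are Lipschitz with constant $C/h^2$.

Take an $h^3$-net of the ball $|z|\le2$, with at most $Ch^{-3p}$ points. Call $i\in J$ *good* if

- $\operatorname{tr}\Pi_{ii}\le g/2$,
- $|\sum_l\Theta_{il}|\le n$, and
- $|\sum_l\Theta_{il}f(z-x_l)|\le hn$ for every net point $z$ and every element $f$ of $f_1,f_2,f_3$.

The first condition fails for at most $2N/g\le C\zeta n\log(1/\zeta)$ objects. By the bound on $\Theta$, the second fails for at most $\zeta^2n$ objects. The third fails for at most $\zeta^2n/h^4$ objects for each $z$ and $f$, and so for at most $C\zeta n$ in all. Thus the set $G$ of good objects has $|G|\ge\alpha n/2$.

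Let $i$ be good. Then $\sum_l\delta_{il}\le2n$, so $|x_i|\le2$ by (9), and $\sum_l|\Theta_{il}|\le3n$. Comparing $x_i$ with a nearest net point gives
$$\Big|\frac1n\sum_l\delta_{il}f(x_i-x_l)-\int f(x_i-y)\,d\mu(y)\Big|\le Ch\qquad(f=f_1,f_2,f_3).$$
Also $H_i\le(1-g/2)I$. Taking traces, we find
$$\frac1n\sum_l\frac{\delta_{il}}{d_{il}}\le\frac p{p-1}\le2 .$$
Now $|u(z)-f_1(z)|\le h/|z|$, $0\le f_2\le K$ and $f_3(z)\le1/|z|$. We conclude that, for good $i$,
$$\Big|x_i-\int f_1(x_i-y)\,d\mu\Big|\le Ch, \tag{10}$$
$$\int f_2(x_i-y)\,d\mu\le(1-g/2+Ch)I, \tag{11}$$
$$\int f_3(x_i-y)\,d\mu\le3 . \tag{12}$$

*Step 2. A good point has good neighbors at only a few scales.* Let $i$ and $j$ be good, with $s=d_{ij}\ge\sqrt h$, and let $e=u_{ij}$. By (10),
$$s\le\int e'\{f_1(x_i-y)-f_1(x_j-y)\}\,d\mu(y)+Ch .$$
Write $a=|x_i-y|$. If $a\ge2s$, the segment from $x_j-y$ to $x_i-y$ stays at distance at least $a/2\ge h$ from the origin. There $f_1=u$ and $f_2=K$, and Taylor's formula bounds the integrand by
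$$s\,e'f_2(x_i-y)e+Cs^2/a^2 .$$
If $a<2s$, the integrand is at most two. Divide by $s$, use (11), and absorb the errors, which are at most $C\sqrt h$, into $g$. The result is
$$g\le C\int\min\Big(\frac1s,\frac s{a^2}\Big)\,d\mu(y). \tag{13}$$

Let $s_k=4\cdot2^{-k}$, and let $m$ be the largest integer with $s_m\ge\sqrt h$. Then $m\ge\log(1/\zeta)/C$. For $1\le k\le m$, say that scale $k$ is *occupied* for $i$ if there is a good $j$ with $s_k<d_{ij}\le s_{k-1}$. For such a scale, (13) holds with $s_k$ in place of $s$. Summing two geometric series gives
$$\sum_{k=1}^m\min\Big(\frac1{s_k},\frac{s_k}{a^2}\Big)\le\frac C{\max(a,h)} .$$
By (12), at most $C/g$ scales are occupied for any good $i$.

*Step 3. Many scales must be occupied.* For good $i$, let $n_k(i)$ be the number of good $j$ with $d_{ij}\le s_k$, counting $i$ itself. Then $n_0(i)=|G|$. Each good object has mass at least $\beta/n$, so (12) gives $n_m(i)\le3ns_m/\beta$. With $t_k(i)=n_{k-1}(i)/n_k(i)$ we therefore have
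$$\sum_{k=1}^m\log t_k(i)\ge m\log2-C\ge m/2. \tag{14}$$
A term of this sum vanishes unless its scale is occupied.

A ball of radius $2s_k$ can be covered by $C$ sets of diameter at most $s_k$. Over the good points in any one of these sets, the numbers $1/n_k(i)$ add up to at most one. Hence
$$\sum_{i\in G}t_k(i)=\sum_{j\in G}\ \sum_{i\in G,\ d_{ij}\le2s_k}\frac1{n_k(i)}\le C|G| . \tag{15}$$
Sum (14) over $G$, use $\log t\le\sqrt t$, and apply the Cauchy–Schwarz inequality to the occupied pairs $(i,k)$. By Step 2 and (15),
$$\frac{m|G|}2\le\Big(\frac{C|G|}g\Big)^{1/2}\big(Cm|G|\big)^{1/2}.$$
Thus $g\le C/m\le C/\log(1/\zeta)$. Q.E.D.

The hypothesis concerns only the data. The conclusion therefore holds for all local minima at once, which allows us to treat random dissimilarities.

**Corollary:** *Let $p\ge2$ be fixed, and let all weights be one. In each of the following cases the stated bound holds simultaneously at all local minima.*

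*(a) If all dissimilarities are equal and positive, then $1-\kappa\le C(p)/\log n$.*

*(b) Let the $\delta_{ij}$, $i<j$, be independent with values in $[0,1]$. Suppose that $\delta_{il}$ has mean $r_l$ for all $i\in J$ and $l\ne i$, with $J$ and $r$ as in Theorem 4. Then $1-\kappa\le C(p,\alpha,\beta)/\log n$, with probability $1-O(n^{-1/2})$.*

*(c) Let the $\delta_{ij}$ be the distances between $n$ independent standard normal vectors in $\mathbb R^d$, and let $M=\min(n,d)\ge2$. Then $1-\kappa\le C(p)/\log M$, with probability at least $1-3M^{-1/2}$.*

*Proof:* In (a), scale the dissimilarities to one and take $\Theta=-I$, so that $\zeta=1/n$.

In (b), subtract the means from the dissimilarity matrix. The trace of the fourth power of the result has expectation $O(n^3)$. By Markov's inequality its spectral norm is at most $n^{7/8}$, with probability $1-O(n^{-1/2})$. The diagonal adds at most one to the norm of $\Theta$, so we can take $\zeta=2n^{-1/8}$ for large $n$.

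In (c), divide the distances by $\sqrt{2d}$, and take all $r_l=1$. Then $(\delta_{ij}-1)^2\le(\delta_{ij}^2-1)^2$, and the latter has mean $2/d$. The expected sum of squares of $\Theta$ is at most $n+2n^2/d$. Markov's inequality allows $\zeta=M^{-1/4}$. Q.E.D.

Case (b) includes independent, identically distributed dissimilarities in $[0,1]$ with positive mean. It also includes data with arbitrary structure among most of the objects, provided there is one homogeneous noisy cluster of size $\alpha n$.

## 9. Nonmetric Scaling

In the nonmetric problem the $\delta_{ij}$ are non-negative disparities. They are constrained by the order of the data and by $\sum_{i<j}w_{ij}\delta_{ij}^2=1$. Let $\bar\rho(X)$ be the maximum of $\sum_{i<j}w_{ij}\delta_{ij}d_{ij}(X)$ over these disparities. The loss is $1-2\bar\rho(X)+\|X\|^2$. Where $\bar\rho$ is differentiable, a monotone regression followed by a Guttman transform maps $X$ to the gradient of $\bar\rho$, taken in our inner product.

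Let $X$ be a local minimum of rank $p$ at which $\bar\rho$ is twice differentiable, and fix its optimal disparities. The metric loss for these disparities lies above the nonmetric loss, and touches it at $X$. Thus $X$ is also a local minimum of the metric loss, and the Hessian of $\bar\rho$ is at least the metric $\Gamma_X$ in the positive semidefinite order. The nonmetric level, defined from this Hessian, is consequently at least the metric one, and by Lemma 1 it is at least $p/(p+2)$. We make no claim about points where $\bar\rho$ is not twice differentiable, as may happen when the blocks of the monotone regression change.

## 10. Summary and Conclusions

At an isolated local minimum of full rank, the rate in de Leeuw's theorem can be any number in $[p/(p+2),1)$, and no other. With positive weights and dissimilarities, this is the rate observed from almost every start that leads to such a minimum. With unit weights, large perfect fits obey a stronger bound when $p\ge3$. Unit-weight problems with a substantial group of exchangeable, mutually dissimilar objects have levels tending to one at all their local minima. For such data, slow convergence cannot be avoided by finding a better local minimum.

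The bounds also limit what a constant step size can do. The map $X\mapsto X+\tau(\Gamma(X)-X)$ has the eigenvalues $1-\tau$ and $1-\tau(1-\kappa)$ at an isolated local minimum, in directions orthogonal to the rotations. For every $\tau$, one of these has modulus at least $\kappa/(2-\kappa)\ge p/(p+4)$. Under the hypotheses of Theorem 4, this modulus is at least $1-2C/\log(1/\zeta)$.

Three questions remain open. We do not know the smallest possible level for $p\ge3$ when the weights are all one and the dissimilarities are arbitrary. For perfect fits, there is still a gap between $1/(2p)$ and $1/(2p-2)$. And we do not know whether the logarithm in Theorem 4 can be replaced by a power.
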